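# A SHORT PROOF OF THE CONVERGENCE RATE FOR A RIDGE ESTIMATOR OF $\mathbb P(X<Y)$ WITH LAPLACE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trong and Nguyen proved a polynomial bound on the root mean square error of a regularized estimator of $\mathbb P(X<Y)$, computed from two independent samples with standard Laplace errors. The bound is uniform over pairs of densities whose Fourier transforms satisfy $\int |f_X^{\mathcal F}f_Y^{\mathcal F}|(1+t^2)^\beta\,dt\le C$, where $\beta>1/2$. We give a short proof of their theorem for the same estimator, regularization parameter and class. The proof rests on the monotonicity of the estimator's spectral weight. It also yields an explicit constant and a larger exponent.

**Keywords.** Deconvolution, Laplace error, ridge estimator, convergence rate.

## 1. INTRODUCTION

Let $X$ and $Y$ be independent random variables with unknown densities $f_X$ and $f_Y$. The goal is to estimate $\theta:=\mathbb P(X<Y)$ from the data

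$$X_j'=X_j+\zeta_j,\qquad Y_k'=Y_k+\eta_k,\qquad j=1,\dots,n;\ k=1,\dots,m. \tag{1}$$

Here the $X_j$ are copies of $X$, the $Y_k$ are copies of $Y$, and the errors $\zeta_j,\eta_k$ have the Laplace density $g_L(x)=\frac12e^{-|x|}$. All the variables $X_j,Y_k,\zeta_j,\eta_k$ are mutually independent.

The parameter $\theta$ is the area under the ROC curve in diagnostic testing and the reliability in stress-strength models (see Kotz et al. [15]). Its estimation from noisy data was studied by Dattner [8] for supersmooth errors, by Trong et al. [5, 6] for compactly supported errors, and by Phuong-Thuy [1, 2] for unknown and non-standard error distributions. The related problem of deconvolving a distribution function is treated in Hall-Lahiri [14], Dattner et al. [9], Dattner-Reiser [10] and Mynbaev et al. [12]. In particular, applying [9] to the paired differences $X_j'-Y_j'$ gives polynomial rates for $\theta$ under Sobolev smoothness, but for an estimator different from the one below.

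The closest work is Trong-Nguyen [4]. It studies the estimator of [6] in model (1), and its main result, Theorem 2.4, is a polynomial convergence rate over a smoothness class. The variance bound in that proof expands two denominators in geometric series and estimates four resulting integrals. The bias bound splits the high frequencies into three sets and imports from Trong-Phuong [3] an estimate for the measure of the set where the error transform is small. Two auxiliary parameters are then tuned together with the regularization parameter.

The proof given here needs none of these steps. For Laplace errors the estimator is governed by one decreasing weight $w$. Its monotonicity bounds the summands of the estimator, and a pointwise inequality for $1-w$ bounds the bias. Apart from basic integration theory, we quote only the classical inversion formula from which the estimator is built.

The individual tools are not new. We keep from [4] the bias-variance scheme, the integral expression for the bias, and the counting of covariances, which is standard for U-statistics (Hoeffding [16]). These steps are proved again below. The separation of a sine integral from the Laplace correction appears for the sharp cut-off estimator in [10, Section 2.1], and the alternating series argument is the classical one for Dirichlet's integral. The inequality $\min\{1,u\}\le u^p$ is a usual device in Tikhonov regularization (see Engl et al. [7]).

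We write $h^{\mathcal F}(t)=\int_{\mathbb R}e^{itx}h(x)\,dx$, so that $g_L^{\mathcal F}(t)=(1+t^2)^{-1}$, and $\Im$ denotes the imaginary part. We also put

$$\phi:=f_X^{\mathcal F}\,\overline{f_Y^{\mathcal F}},\qquad \delta:=\frac1n+\frac1m .$$

Thus $\phi$ is the characteristic function of $X-Y$, and $|\phi|$ is even and at most $1$.

## 2. MAIN RESULTS

The formula of Gil-Pelaez [11] (see also [9, equation (2)]) states that a random variable $Z$ with a continuous distribution function and characteristic function $\phi$ satisfies

$$\mathbb P(Z<0)=\frac12-\frac1\pi\lim_{\varepsilon\downarrow0}\int_\varepsilon^{1/\varepsilon}\frac{\Im\phi(t)}{t}\,dt. \tag{2}$$

For $Z=X-Y$ the left side is $\theta$. The estimator of [4] is an empirical version of (2), regularized by a ridge (compare Hall-Meister [13]). For $s>1$ and $\gamma\in(0,1)$ it is

$$\hat\theta_\gamma:=\frac12-\frac1{nm}\sum_{j=1}^n\sum_{k=1}^m\Delta_{j,k},\qquad
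\Delta_{j,k}:=\frac1\pi\int_0^\infty\frac{\sin\big(t(X_j'-Y_k')\big)}{t}\,\frac{g_L^{\mathcal F}(t)^2}{\big(\gamma t^s+g_L^{\mathcal F}(t)^2\big)^2}\,dt. \tag{3}$$

The last fraction in (3) equals $(1+t^2)^2w(t)$, where

$$w(t):=\frac1{(1+u(t))^2},\qquad u(t):=\gamma t^s(1+t^2)^2 .$$

The weight $w$ decreases from $1$ to $0$ on $[0,\infty)$. In all the statements below, the data follow model (1), and $\hat\theta_\gamma$ is given by (3) with $s>1$ and $\gamma\in(0,1)$.

**Proposition 2.1** *If $\phi\in L^1(\mathbb R)$, then*

$$|\mathbb E\hat\theta_\gamma-\theta|\le\frac1\pi\int_0^\infty\frac{1-w(t)}{t}\,|\phi(t)|\,dt .$$

**Proposition 2.2** *For all densities $f_X$ and $f_Y$,*

$$\operatorname{Var}(\hat\theta_\gamma)\le4\delta\,\gamma^{-8/(s+4)}.$$

These bounds first recover the consistency result [4, Theorem 2.3]. It is not needed for the rate.

**Theorem 2.3** *Fix $s$, $f_X$ and $f_Y$, with $\phi\in L^1(\mathbb R)$. If $\gamma\to0$, $n\gamma^2\to\infty$ and $m\gamma^2\to\infty$, then $\mathbb E|\hat\theta_\gamma-\theta|^2\to0$.*

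For the rate, let $\mathfrak F_{\beta,C}$ be the class, as in [4], of all pairs of densities $(f_X,f_Y)$ such that

$$\int_{-\infty}^\infty|f_X^{\mathcal F}(t)|\,|f_Y^{\mathcal F}(t)|\,(1+t^2)^\beta\,dt\le C .$$

**Theorem 2.4** *Let $\beta>1/2$, $C>0$ and $s>1$. Put*

$$b=2\beta+1,\qquad D=\frac23(2b+6+s),\qquad d=\frac1{6(2b+D)},\qquad \gamma=\delta^{\,1/3+d(2b+6+s)/3},$$

*where $\delta<1$, so that $\gamma\in(0,1)$. Then $\rho:=\min\big\{\frac16,\frac{b}{3(s+4)}\big\}$ satisfies $\rho>\frac43bd$, and*

$$\sup_{(f_X,f_Y)\in\mathfrak F_{\beta,C}}\sqrt{\mathbb E|\hat\theta_\gamma-\theta|^2}\ \le\ (2C+9)\,\delta^{\rho}\ \le\ (2C+9)\big(n^{-(2\beta+1)d}+m^{-(2\beta+1)d}\big). \tag{4}$$

The inequality between the outer terms of (4) is Theorem 2.4 of [4], with its unspecified constant replaced by $2C+9$. The condition $\delta<1$ is just the requirement $\gamma<1$ in the definition of the estimator in [4]. It holds whenever $n,m\ge3$.

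## 3. CONCLUSIONS

For standard Laplace errors, the consistency theorem and the rate theorem of [4] follow, under their original hypotheses, from elementary properties of the weight $w$. On $\mathfrak F_{\beta,C}$ with $\beta>1/2$, the parameter chosen in [4] gives an exponent more than $4/3$ times the one stated there, with a constant depending only on $C$. We make no claim that this rate is minimax optimal.

## 4. PROOFS

Both propositions use one lemma. For $\varepsilon\ge0$ and $z\in\mathbb R$, define

$$H_\varepsilon(z):=\frac1\pi\int_\varepsilon^\infty\frac{\sin(tz)}{t}\,(1+t^2)^2w(t)\,dt,$$

so that $\Delta_{j,k}=H_0(X_j'-Y_k')$. The integral converges absolutely, because $|\sin(tz)|/t\le|z|$ and $(1+t^2)^2w(t)$ is integrable. In particular, $H_\varepsilon(z)\to H_0(z)$ as $\varepsilon\downarrow0$.

**Lemma 1** *For all $\varepsilon\ge0$ and $z\in\mathbb R$, we have $|H_\varepsilon(z)|\le2\gamma^{-4/(s+4)}$.*

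**Proof.** Since $H_\varepsilon$ is odd, we may take $z>0$. Expanding $(1+t^2)^2$ gives

$$\pi H_\varepsilon(z)=\int_\varepsilon^\infty\sin(tz)\,\frac{w(t)}t\,dt+\int_\varepsilon^\infty\sin(tz)\,(2t+t^3)\,w(t)\,dt. \tag{5}$$

The function $w(t)/t$ is positive and decreasing. Hence the integrals of $\sin(tz)w(t)/t$ over the intervals $[l\pi/z,(l+1)\pi/z]$, $l=0,1,\dots$, alternate in sign and decrease in absolute value. The first lies in $[0,\pi]$, since its integrand lies in $[0,z]$. The integrand has constant sign on each interval, so

$$0\le\int_0^R\sin(tz)\,\frac{w(t)}t\,dt\le\pi\qquad\text{for all }R\in[0,\infty].$$

The first integral in (5) is a difference of two such numbers, and so has absolute value at most $\pi$.

Now put $T=\gamma^{-1/(s+4)}>1$. For $t\ge T$ we have $u(t)\ge(t/T)^{s+4}\ge(t/T)^4$, and therefore $w(t)\le(T/t)^8$. The second integral in (5) thus has absolute value at most

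$$\int_0^T(2t+t^3)\,dt+\int_T^\infty(2t+t^3)\frac{T^8}{t^8}\,dt=\frac43T^2+\frac12T^4\le\pi T^4 .$$

Hence $|H_\varepsilon(z)|\le1+T^4\le2T^4$. $\square$

**Proof of Proposition 2.1.** By independence, $X_j'-Y_k'$ has characteristic function $\phi(t)(1+t^2)^{-2}$. For $\varepsilon>0$ the function $(1+t^2)^2w(t)/t$ is integrable on $(\varepsilon,\infty)$, so Fubini's theorem gives

$$\mathbb EH_\varepsilon(X_j'-Y_k')=\frac1\pi\int_\varepsilon^\infty\frac{w(t)}t\,\Im\phi(t)\,dt .$$

By Lemma 1 and bounded convergence, the left side tends to $\mathbb E\Delta_{j,k}$ as $\varepsilon\downarrow0$. Since $\phi\in L^1(\mathbb R)$, the upper limit $1/\varepsilon$ in (2) may be replaced by $\infty$. Subtracting (2) from the expectation of (3), we obtain

$$\mathbb E\hat\theta_\gamma-\theta=\frac1\pi\lim_{\varepsilon\downarrow0}\int_\varepsilon^\infty\frac{1-w(t)}t\,\Im\phi(t)\,dt .$$

Taking absolute values proves the claim. $\square$

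**Proof of Proposition 2.2.** The variables $\Delta_{j,k}$ and $\Delta_{j',k'}$ are independent unless $j=j'$ or $k=k'$. This leaves at most $nm(n+m)$ nonzero covariances. By Lemma 1 and the Cauchy-Schwarz inequality, each is at most $4\gamma^{-8/(s+4)}$. Summing them and dividing by $n^2m^2$ gives the bound. $\square$

For the two theorems we use the following inequalities, the first of which comes from $(1+u)^{-2}\ge1-2u$:

$$1-w(t)\le\min\{1,2u(t)\},\qquad u(t)\le\begin{cases}4\gamma t^s,&0<t\le1,\\ 4\gamma t^{s+4},&t\ge1.\end{cases} \tag{6}$$

**Proof of Theorem 2.3.** By (6), the function $(1-w(t))/t$ is bounded by $8$ and tends to $0$ pointwise as $\gamma\to0$. The bias therefore tends to $0$, by Proposition 2.1 and dominated convergence. By Proposition 2.2, the variance is at most $4\delta\gamma^{-2}$, which also tends to $0$. $\square$

**Proof of Theorem 2.4.** Let $(f_X,f_Y)\in\mathfrak F_{\beta,C}$, so that $\phi\in L^1(\mathbb R)$, and put $p=\min\{1,b/(s+4)\}$. Since $0<p\le1$, (6) gives $1-w\le2\min\{1,u\}\le2u^p$. As $(s+4)p\le 2\beta+1$, Proposition 2.1 and the bound on $u$ in (6) yield

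$$|\mathbb E\hat\theta_\gamma-\theta|\le\frac{8\gamma^p}\pi\left(\int_0^1t^{sp-1}\,dt+\int_1^\infty t^{2\beta}|\phi(t)|\,dt\right)\le\frac{8\gamma^p}\pi\left(\frac1{sp}+\frac C2\right)\le(2C+7)\gamma^p .$$

The last step uses $sp>2/5$, which holds because $s>1$ and $b>2$. The root mean square error is at most the absolute bias plus the standard deviation. Hence, by Proposition 2.2,

$$\sqrt{\mathbb E|\hat\theta_\gamma-\theta|^2}\le(2C+7)\,\gamma^p+2\sqrt\delta\,\gamma^{-4/(s+4)}. \tag{7}$$

It remains to insert the prescribed $\gamma$. From $1/d=20b+4s+24$ we get $0<d(2b+6+s)<1/4$, so that $\delta^{5/12}\le\gamma\le\delta^{1/3}$. Since $4/(s+4)<4/5$, the right side of (7) is at most

$$(2C+7)\,\delta^{p/3}+2\,\delta^{1/6}\le(2C+9)\,\delta^\rho .$$

Finally,

$$bd=\frac b{20b+4s+24}<\min\left\{\frac1{20},\frac b{4(s+4)}\right\}\le\frac34\rho .$$

Therefore $\delta^\rho\le\delta^{bd}\le n^{-bd}+m^{-bd}$, which proves (4). $\square$
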